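# Condition-Free Convergence of Greedy 2-Coordinate Updates for M-Convex Problems with an Equality Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy 2-coordinate descent preserves a sum constraint by moving mass from the coordinate with the largest partial derivative to the one with the smallest. Its known linear rates depend on a condition number. We ask when this pair points at the solution, and whether the condition number is then needed. The relevant functions are the M-convex functions of discrete convex analysis. We show that on this class, greedy updates with a halving step gain one bit of accuracy every $3(n-1)$ updates, with or without bound constraints. No smoothness or curvature constant enters, and no deterministic 2-coordinate gradient method improves the leading term by more than a factor of 6. As a consequence, linear systems in Laplacian pseudoinverses and inverse M-matrices can be solved deterministically in $O(n^2)$ operations per bit.

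## 1. Introduction

Block coordinate descent improves a few variables at a time and holds the others fixed. We consider blocks of size 2 for the problem

$$\min_x f(x),\quad\text{subject to }\sum_{a=1}^n x_a=c,\quad l\le x\le u, \tag{1}$$

where the bounds may be infinite. Examples include resource allocation [13] and the dual of the support vector machine (SVM) [2]. The greedy rule picks a *donor* $i\in\operatorname{argmax}_a\nabla_af(x)$ and a *receiver* $j\in\operatorname{argmin}_a\nabla_af(x)$, and transfers mass from $i$ to $j$.

Without bounds, the method q-2-GCD of [1] transfers the amount $(\nabla_if(x)-\nabla_jf(x))/(2L)$. Extending the single-coordinate analysis of [14], the authors of [1] relate this update to steepest descent in the 1-norm and prove a linear rate. Ramesh et al. [15] sharpen the rate to $1-1/\kappa$, where $\kappa$ is a 1-norm condition number, and also treat bounds. However, $\kappa$ can be arbitrarily large even for $n=3$.

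These analyses use the greedy pair only to lower bound the decrease in $f$. The pair can carry other information. We say that it *points at the solution* $x^*$ if $x_i\ge x_i^*$ and $x_j\le x_j^*$. This property does not involve the size of the gradient, which suggests a question: *when the greedy pair points at the solution, how many updates are needed?*

The functions with this property are familiar in discrete convex analysis as M-convex functions [10–12], and the property itself is a continuous form of Shioura's minimizer cut theorem [16]. Scaling algorithms minimize such functions over integer points, allowing more general domains than (1) [9, 17, 19]. Their analyses bound the error after a phase with step $\delta$ by $O(n\delta)$ in *each* coordinate. This permits order $n^2$ transfers per phase, and order $n^3$ function evaluations per bit up to a logarithmic factor. For separable objectives, Hochbaum's scaling algorithm [5] needs only $O(n)$ increments per bit. General cutting plane methods use $O(n)$ gradients per bit, but spend $O(n^2)$ further operations on each [8].

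The quadratic case has been studied separately in numerical linear algebra. Jambulapati et al. [6, 7] solve systems in Laplacian pseudoinverses and inverses of symmetric M-matrices in $n^2$ time, multiplied by polylogarithmic factors in $n$, the condition number and the accuracy. Their algorithms are randomized and use semidefinite programming to recover a preconditioner.

In this work, we show that the answer to our question is $\Theta(n)$ updates per bit. Our algorithm keeps the greedy pair, transfers a fixed amount, and temporarily freezes any coordinate that would reverse direction. The main step is to prove that the *total* error of a phase is at most $2(n-1)\delta$ in the 1-norm, even though the objective is not separable. For the linear systems above, this gives a deterministic algorithm with a single logarithmic factor. It also handles bound constraints and nonsymmetric inverse M-matrices, for which we know of no earlier nearly linear-time algorithm.

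## 2. Notations and Definitions

Let $n\ge2$, let $X$ be the feasible set of (1), and let $e_a$ be the $a$-th unit vector. We write $V=\{d:1^Td=0\}$, and $\Pi$ for the orthogonal projection onto $V$.

We write $g=\nabla f$. Our main theorem uses only that $g:X\to\mathbb R^n$ is continuous, and we will also apply it to maps that are not gradients.

A *box* $B$ is a nonempty subset of $X$ obtained by restricting each coordinate to a closed interval. A point $y\in B$ *solves* $B$ if $\langle g(y),z-y\rangle\ge0$ for all $z\in B$. For convex $f$, this means that $y$ minimizes $f$ over $B$. Every bounded box has a solution, by Brouwer's theorem applied to $y\mapsto\operatorname{proj}_B(y-g(y))$. If $y$ solves $B$, then

$$y+t(e_b-e_a)\in B\text{ for some }t>0\quad\Longrightarrow\quad g_a(y)\le g_b(y). \tag{2}$$

We assume that $X$ has a solution $x^*$.

**Definition 1** *(Exchange property) The map $g$ has the exchange property if, for all $x,y\in X$ and every $a$ with $x_a>y_a$, there is a $b$ with $x_b<y_b$ such that*

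$$g_a(x)-g_b(x)>g_a(y)-g_b(y). \tag{3}$$

Under this property, (2) and (3) imply that each box has at most one solution. The property holds for every differentiable, strictly convex, M-convex function. Appendix A.1 gives the definition of M-convexity and some examples.

A *Laplacian* is a matrix $M$ with $(Mh)_a=\sum_bw_{ab}(h_a-h_b)$ for weights $w_{ab}\ge0$, which need not be symmetric. It is *connected* if the arcs of positive weight form a strongly connected graph.

The following constants are used only for comparison with earlier work. The smoothness constant $L$ satisfies $f(x+t(e_j-e_i))\le f(x)+t(g_j(x)-g_i(x))+Lt^2$. Without bounds, the 1-norm proximal Polyak-Łojasiewicz constant of [1] is the largest $\mu_1$ such that

$$\tfrac18\big(\max_ag_a(x)-\min_ag_a(x)\big)^2\ge\mu_1\,(f(x)-f^*)\quad\text{for all }x\in X.$$

We set $\kappa=L/(2\mu_1)$.

## 3. Algorithm and Theoretical Results

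We first check that the exchange property is the right assumption for our question. The following is essentially a smooth version of the conjugacy results of Murota and Shioura [11, 12].

**Proposition 2** *Suppose there are no bounds, and $f$ is twice continuously differentiable and strongly convex on $X$. The following are equivalent.*

1. *For every $v\in\mathbb R^n$ and every $x\in X$, each greedy pair for the objective $f(x)-v^Tx$ points at the minimizer of that objective.*
2. *The pseudoinverse $(\Pi\nabla^2f(x)\Pi)^+$ is a Laplacian for every $x\in X$.*
3. *$\nabla f$ has the exchange property.*

**Proof** The pseudoinverse is the derivative of the inverse gradient map, and the equivalences follow from the maximum principle for Laplacians. The details are in Appendix A.2. ■

We call our method **h-2-GCD**, for its halving step. Greedy steps of fixed length are also used in forward stagewise regression [3], and halving between phases is standard in scaling algorithms [5, 9].

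---

**Algorithm 1** Greedy 2-coordinate descent with halving (h-2-GCD)

Given $x^0\in X$ and $R>0$, for $t=1,2,\dots$ set $x^t=\text{Pass}(x^{t-1},\delta_t)$, where $\delta_t=2^{-t}R/(2(n-1))$.

**Pass**$(x,\delta)$: Make all coordinates active. While at least two are active:

1. Among the active coordinates, choose distinct $i\in\operatorname{argmax}_ag_a(x)$ and $j\in\operatorname{argmin}_ag_a(x)$.
2. If $x_i$ has increased during this pass, or $x_i-\delta<l_i$, freeze $i$ (make it inactive).
3. Otherwise, if $x_j$ has decreased during this pass, or $x_j+\delta>u_j$, freeze $j$.
4. Otherwise, update $x\leftarrow x+\delta(e_j-e_i)$.

Return $x$.

---

Ties may be broken arbitrarily. All iterates are feasible, and a new gradient is needed only after an update. The method uses only the order of the partial derivatives. It need not decrease $f$ at every update.

### 3.1. Convergence Analysis

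Let us first see what pointing at the solution gives for the original step size. For symmetric weights, write $\operatorname{cut}(S)=\sum_{a\in S,\,b\notin S}w_{ab}$.

**Proposition 3** *Suppose there are no bounds, and $f$ is a quadratic with Hessian $H$ such that $(\Pi H\Pi)^+$ is a connected Laplacian. Then*

$$\kappa=2L\max_S\operatorname{cut}(S)\ge(n-1)/2.$$

*Suppose also that $x^0-x^*$ has no zero entry, and let $S$ be the set of its positive entries. If $w_{ab}>1/(2L)$ for all $a\in S$ and $b\notin S$, then the iterates of q-2-GCD satisfy*

$$\|x^k-x^*\|_1\le\Big(1-\frac1{2L\operatorname{cut}(S)}\Big)^k\|x^0-x^*\|_1.$$

**Proof** See Appendix A.3. ■

Thus the known rate is governed by the maximum cut. When the step is too short to overshoot, the cut determined by the starting point can be used instead. For example, let $w_{an}=1$ for all $a<n$, and let the other weights be arbitrary. All effective resistances are at most 2, so $L=1$ is valid. For $S=\{1,\dots,n-1\}$ the rate is $1-1/(2(n-1))$, however large $\kappa$ is.

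In general, though, the original step cannot avoid the condition number. Take $f(x)=\frac12x_1^2+\frac\eta2(x_2^2+x_3^2)$ with $0<\eta<1$, $L=(1+\eta)/2$ and $x^0=(\eta,1,-1)$, and break ties by smallest index. An update involving coordinate 1 is an exact line search. It leaves $g_1$ tied for the maximum or the minimum, so coordinate 1 is selected again. The range of the partial derivatives never exceeds $2\eta$, so each transfer is at most $2\eta$. Since $x_2^*=x_3^*$, we have $\|x^k-x^*\|_1\ge2-2\eta k$.

Freezing removes such a coordinate from the selection. The difficulty is that it also changes the problem being solved, and errors from successive freezes could compound. We control them by following the solution of a shrinking box. In the rest of Section 3.1, $g$ has the exchange property.

#### 3.1.1. THE GREEDY PAIR POINTS AT THE SOLUTION OF A BOX

The first lemma is the form of the minimizer cut theorem [16] that we need.

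**Lemma 4** *Let $y$ solve a box $B$, let $x\in B$, and suppose that $x_a=y_a$ for all $a$ outside a set $A$. If $i$ maximizes and $j$ minimizes $g_a(x)$ over $a\in A$, then $y_i\le x_i$ and $y_j\ge x_j$.*

**Proof** Suppose $y_i>x_i$. The exchange property for $(y,x)$ gives $b$ with $y_b<x_b$, so $b\in A$, and

$$g_i(y)-g_b(y)>g_i(x)-g_b(x)\ge0.$$

A small transfer from $i$ to $b$ at $y$ moves both coordinates toward their values in $x$, so it stays in $B$. This contradicts (2).

Suppose $y_j<x_j$. The exchange property for $(x,y)$ gives $b\in A$ with $x_b<y_b$ and

$$g_j(y)-g_b(y)<g_j(x)-g_b(x)\le0.$$

A small transfer from $b$ to $j$ at $y$ stays in $B$, which again contradicts (2). ■

#### 3.1.2. THE COST OF FREEZING IN THE 1-NORM

Fixing one coordinate may move all the others, but it moves them in the same direction. Sensitivity results of this type are classical for network flows [4].

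**Lemma 5** *Let $y$ solve a box $B$, and let $y'$ solve $B'=\{z\in B:z_i=\tau\}$. Then $\|y-y'\|_1=2|y_i-\tau|$.*

**Proof** Name the two solutions $p$ and $q$ so that $p_i\ge q_i$. Suppose $p_a>q_a$ for some $a\ne i$. The exchange property gives $b$ with $p_b<q_b$, so $b\neq i$, and

$$g_a(p)-g_b(p)>g_a(q)-g_b(q).$$

Consider a small transfer from $a$ to $b$ at $p$, and one from $b$ to $a$ at $q$. Neither changes coordinate $i$, and both keep coordinates $a$ and $b$ between their values in $p$ and $q$. Each point therefore stays in the box that it solves. By (2), the left side above is at most 0 and the right side is at least 0, a contradiction.

Hence $p_a\le q_a$ for all $a\ne i$. Since $p$ and $q$ have the same sum, $\sum_{a\ne i}|p_a-q_a|=p_i-q_i$. ■

We can now analyze a pass. Its final accuracy does not depend on where it starts.

**Lemma 6** *For every $x^{\rm in}\in X$ and $\delta>0$, Pass$(x^{\rm in},\delta)$ terminates. Its output $x^{\rm out}$ and its number of updates $k$ satisfy*

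$$\|x^{\rm out}-x^*\|_1\le2(n-1)\delta,\qquad k\le\frac{\|x^{\rm in}-x^*\|_1}{2\delta}+n-1. \tag{4}$$

**Proof** By steps 2 and 3, each coordinate moves in only one direction during the pass. After $k$ updates we therefore have

$$\|x-x^{\rm in}\|_1=2k\delta. \tag{5}$$

Fix a finite initial segment of the pass. Choose finite bounds $\bar l\ge l$ and $\bar u\le u$ that enclose $x^*$ and all iterates of this segment. To each state of the algorithm, associate the box $B$ whose $a$-th interval is

$$\begin{cases}\{x_a\}&\text{if $a$ is frozen,}\\ [\bar l_a,\ x_a+\delta]&\text{if $a$ is active and has decreased,}\\ [x_a-\delta,\ \bar u_a]&\text{if $a$ is active and has increased,}\\ [\bar l_a,\ \bar u_a]&\text{otherwise.}\end{cases}$$

In the middle two cases, $x_a\pm\delta$ is the previous value of the coordinate, so $B\subseteq X$. This box is bounded and contains $x$. Let $y$ be its solution, and let $m$ be the number of frozen coordinates. We claim that

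$$\|y-x^*\|_1\le2m\delta. \tag{6}$$

Initially $y=x^*$ and $m=0$. In each iteration, Lemma 4 applied to the active set gives $y_i\le x_i$ and $y_j\ge x_j$. There are three cases.

*An update is made.* In terms of the iterate $x$ before the update, the new box is $\{z\in B:z_i\le x_i,\ z_j\ge x_j\}$. This is a subset of $B$ that contains $y$, so its solution is still $y$.

*Coordinate $i$ is frozen.* If $x_i$ has increased, then $y_i\ge x_i-\delta$ by the definition of $B$. Otherwise $y_i\ge l_i>x_i-\delta$. In both cases $|y_i-x_i|\le\delta$. The new box is $\{z\in B:z_i=x_i\}$, so by Lemma 5 the solution moves by at most $2\delta$.

*Coordinate $j$ is frozen.* In the same way, $x_j\le y_j\le x_j+\delta$, and the solution moves by at most $2\delta$.

This proves (6). The definition of $B$ also gives $|x_a-x_a^{\rm in}|\le|y_a-x_a^{\rm in}|+\delta$ for every $a$. Summing and using (5) and (6),

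$$2k\delta\le\|x^{\rm in}-x^*\|_1+3n\delta.$$

This bound does not depend on the segment, and there are at most $n-1$ freezes. So the pass terminates, and we may take the segment to be the whole pass.

At termination, $n-1$ coordinates are frozen and the equality constraint determines the last one. Thus $y=x^{\rm out}$, and (6) gives the first bound in (4). The second follows from the first, (5) and the triangle inequality. ■

#### 3.1.3. CONVERGENCE RATE OF H-2-GCD

**Theorem 7** *Let $g$ be continuous with the exchange property, and let $R\ge\|x^0-x^*\|_1$. Then each pass of h-2-GCD makes at most $3(n-1)$ updates, and*

$$\|x^t-x^*\|_1\le2^{-t}R. \tag{7}$$

*If no bound $R$ is known, then for any $0<\varepsilon<\|x^0-x^*\|_1$, a feasible point with $\|x-x^*\|_1\le\varepsilon$ can be found with at most*

$$6(n-1)\left\lceil\log_2\frac{\|x^0-x^*\|_1}{\varepsilon}\right\rceil$$

*updates. Apart from evaluating $g$, each pass takes $O(n^2)$ operations.*

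**Proof** The first bound in (4) gives (7). Pass $t$ starts within distance $2^{-(t-1)}R=4(n-1)\delta_t$ of $x^*$, so the second bound in (4) allows at most $3(n-1)$ updates. There are $n-1$ freezes, and each iteration takes $O(n)$ operations.

Now suppose $R$ is unknown, and let $T=\lceil\log_2(\|x^0-x^*\|_1/\varepsilon)\rceil$. For $s=0,1,\dots$, run a pass from $x^0$ with $\delta=2^s\varepsilon/(2(n-1))$, and abandon it if it attempts more than $3(n-1)$ updates. By (4), the pass finishes whenever $\|x^0-x^*\|_1\le2^{s+1}\varepsilon$. The first pass to finish therefore has $s\le T-1$.

By (4), its output is within $2^s\varepsilon$ of $x^*$. Then $s$ passes of Algorithm 1 with $R=2^s\varepsilon$ reach accuracy $\varepsilon$. The total number of passes is $2s+1\le2T$. ■

For the quadratics of Proposition 3 with $R=\|x^0-x^*\|_1$, the bound (7) implies $f(x^t)-f^*\le\kappa\,4^{-t}(f(x^0)-f^*)$; see Appendix A.3. Relative accuracy $\varepsilon$ in function value thus takes $O(n\log(\kappa/\varepsilon))$ updates. The bound from [1, 15] is $O(\kappa\log(1/\varepsilon))$, where $\kappa\ge(n-1)/2$ and $\kappa$ has no upper bound in terms of $n$.

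### 3.2. A Matching Lower Bound

Knowing the values of the partial derivatives, rather than only their order, saves at most a constant factor.

**Theorem 8** *Let $c=0$, $x^0=0$ and $R=2(n-1)$, with no bounds. Consider a deterministic method that changes at most two coordinates per update and learns about $f$ only through the full gradients at its iterates. For every $k$, there is a smooth $f$, strongly convex on $X$, whose gradient has the exchange property, such that $\|x^0-x^*\|_1\le R$ and the method's output $z$ after $k$ updates satisfies*

$$\|z-x^*\|_1\ge\frac R6\,4^{-k/(n-1)}.$$

**Proof** We run the standard bisection adversary in $n-1$ coordinates. See Appendix A.4. ■

Accuracy $\varepsilon$ therefore requires $\frac{n-1}2\log_2\frac{R}{6\varepsilon}$ updates in the worst case, while h-2-GCD uses at most $3(n-1)\lceil\log_2\frac R\varepsilon\rceil$.

### 3.3. Kernel Problems and Linear Systems

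An *inverse M-matrix* is a nonsingular, entrywise nonnegative matrix whose inverse has nonpositive off-diagonal entries. In the following result, only the matrix $H$ or $K$ is given, and its inverse is unknown.

**Corollary 9** *There are deterministic algorithms that find $x$ with $\|x-x^*\|_1\le\varepsilon$ in the following settings.*

*(a) Problem (1) with $f(x)=\frac12x^THx-v^Tx$, where $H$ is symmetric and $(\Pi H\Pi)^+$ is a connected Laplacian. Given a feasible $x^0$, the number of arithmetic operations is*

$$O\big(n^2\log(2+\|x^0-x^*\|_1/\varepsilon)\big).$$

*(b) The system $Kx^*=v$, where $K$ is an inverse M-matrix, not necessarily symmetric. If $\rho$ is the ratio of the largest to the smallest column sum of $K$, the number of arithmetic operations is*

$$O\big(n^2\log(2+\rho\|x^*\|_1/\varepsilon)\big).$$

**Proof** For (a), Proposition 2 gives the exchange property on the whole hyperplane, and hence on $X$. An update changes the gradient by $\delta H(e_j-e_i)$, which costs $O(n)$ operations. Now apply Theorem 7. For (b), rescaling and one slack coordinate produce an affine map with the exchange property; see Appendix A.5. ■

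Part (a) with $H=M^+$, $v\in V$, $c=0$ and no bounds solves $M^+x=v$ for a connected symmetric Laplacian $M$.

To compare with [6, 7], let $K$ be such a pseudoinverse or a symmetric inverse M-matrix. Let $\chi$ be its condition number on its range, and write $\|d\|_K^2=d^TKd$. We have

$$\|d\|_K\le\sqrt{\operatorname{tr}K}\,\|d\|_1,\qquad\|x^*\|_K\ge\|v\|_2/\sqrt{\operatorname{tr}K}.$$

So the choice $\varepsilon=\eta\|v\|_2/\operatorname{tr}K$ gives $\|x-x^*\|_K\le\eta\|x^*\|_K$. Since $\|x^*\|_1/\varepsilon\le n^{3/2}\chi/\eta$, and $\rho\le\sqrt n\,\chi$ in case (b), the cost is $O(n^2\log(n\chi/\eta))$. The algorithms of [6, 7] also recover a spectral approximation of the matrix, which ours does not.

Part (a) also covers SVMs with the commute-time kernel $M^+$ or the regularized Laplacian kernel $(I+\beta M)^{-1}$, $\beta>0$ [18]. With labels $v_a\in\{\pm1\}$, the dual is (1) with $c=0$ and $0\le v_ax_a\le C$. Given the kernel matrix, it is solved in $O(n^2\log(2+nC/\varepsilon))$ operations, regardless of the spectrum.

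## 4. Conclusion

We determined, up to a constant factor, how many 2-coordinate updates are needed when the greedy pair points at the solution. The answer is $\Theta(n)$ per bit, with no condition number. The 1-norm is again the natural norm, because freezing a coordinate perturbs the other coordinates by a total of only one step length. The analysis requires the exchange property, so it does not cover all Polyak-Łojasiewicz functions or general Gaussian kernels. We leave open whether a similar bound holds when the property is only approximately satisfied.

## Appendix A. Additional proofs

### A.1. Definitions and examples

**Definition 10** *(M-convexity [11]) A convex function $f$ on $X$ is M-convex if, for all $x,y\in X$ and every $a$ with $x_a>y_a$, there is a $b$ with $x_b<y_b$ such that, for all sufficiently small $t>0$,*

$$f(x-t(e_a-e_b))+f(y+t(e_a-e_b))\le f(x)+f(y).$$

If $f$ is differentiable and strictly convex, the left side strictly exceeds

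$$f(x)+f(y)-t\big[(g_a(x)-g_b(x))-(g_a(y)-g_b(y))\big],$$

so (3) holds. Standard M-convex functions include sums of convex functions of $\sum_{a\in A}x_a$ over a laminar family of sets $A$, and the minimum cost of a convex network flow with supplies $x$ [10]. Adding a differentiable separable convex function preserves (3), because $x_a>y_a$ and $x_b<y_b$.

**Lemma 11** *Suppose that for all $x,y\in X$ there is a connected Laplacian $M$ with $x-y=M(g(x)-g(y))$. Then $g$ has the exchange property.*

**Proof** Put $d=x-y$ and $h=g(x)-g(y)$, and let $U$ be the set of coordinates that minimize $h$. For $b\in U$, every term of $d_b=\sum_mw_{bm}(h_b-h_m)$ is nonpositive. So if $d_a>0$, then $a\notin U$. By connectivity, some $b\in U$ has an arc of positive weight leaving $U$. This $b$ satisfies $d_b<0$ and $h_b<h_a$, which is (3). ■

For the kernel examples, let $H=N^{-1}$, where $N$ is symmetric positive definite with nonpositive off-diagonal entries and $N1\ge0$. The matrix $N-N11^TN/(1^TN1)$ is a symmetric Laplacian, and it maps $Hd$ to $d$ for every $d\in V$. It is therefore connected and equal to $(\Pi H\Pi)^+$. This covers $N=I+\beta M$.

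### A.2. Proof of Proposition 2

By strong convexity, $x\mapsto\Pi\nabla f(x)$ is a $C^1$ diffeomorphism from $X$ onto $V$. Its inverse $\Phi$ has derivative $M(y)=(\Pi\nabla^2f(y)\Pi)^+$ at $\Pi\nabla f(y)$. This matrix is symmetric, is positive definite on $V$, and satisfies $M(y)1=0$.

**1 implies 2.** Fix $y\in X$ and $a\ne b$. Let $v=\nabla f(y)$, so that $y$ minimizes $f(x)-v^Tx$. For $\eta,t>0$, set $h=\eta e_a-e_b$ and $x(t)=\Phi(\Pi(v+th))$. Then $\nabla f(x(t))-v$ equals $th$ plus a constant vector, so the greedy donor is $a$. Hence $x_a(t)\ge y_a$. Differentiating at $t=0$ gives $\eta M_{aa}(y)-M_{ab}(y)\ge0$. Letting $\eta\to0$ gives $M_{ab}(y)\le0$.

**2 implies 3.** Let $h=\nabla f(x)-\nabla f(y)$. Then $x-y=\bar Mh$, where

$$\bar M=\int_0^1M\big(\Phi(\Pi\nabla f(y)+t\Pi h)\big)\,dt.$$

This is a symmetric Laplacian that is positive definite on $V$, so it is connected. Apply Lemma 11.

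**3 implies 1.** Subtracting $v$ from $g$ does not affect (3). Apply Lemma 4 with $B=X$ and $A=\{1,\dots,n\}$. ■

### A.3. Proof of Proposition 3

Let $M=(\Pi H\Pi)^+$, $d=x-x^*$ and $g=\nabla f(x)$. Then $d=Mg$ and $f(x)-f^*=\frac12d^THd=\frac12g^TMg$.

**The condition number.** Up to an additive constant, every vector occurs as a gradient. The convex function $g^TMg$ attains its maximum over $[0,1]^n$ at a vertex $1_S$, where it equals $\operatorname{cut}(S)$. Thus $\mu_1=1/(4\max_S\operatorname{cut}(S))$, which gives the formula for $\kappa$.

A uniformly random cut has mean value $\operatorname{tr}(M)/4$. Also,

$$\operatorname{tr}(\Pi H\Pi)=\frac1n\sum_{a<b}(e_a-e_b)^TH(e_a-e_b)\le(n-1)L.$$

By Cauchy–Schwarz, $\operatorname{tr}(M)\operatorname{tr}(\Pi H\Pi)\ge(n-1)^2$. Hence $\kappa\ge(n-1)/2$.

**The rate.** Suppose inductively that $d$ is positive on $S$ and negative elsewhere. Let $(i,j)$ be the greedy pair and put $\gamma=g_i-g_j>0$. From $d_a=\sum_bw_{ab}(g_a-g_b)$ we get

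$$d_i\ge w_{ij}\gamma\ge0,\qquad-d_j\ge w_{ij}\gamma\ge0.$$

So $i\in S$ and $j\notin S$. The transfer $\gamma/(2L)$ is smaller than $w_{ij}\gamma$, so all signs are preserved. The update subtracts $\gamma/(2L)$ from

$$\tfrac12\|d\|_1=\sum_{a\in S}d_a=\sum_{a\in S,\,b\notin S}w_{ab}(g_a-g_b)\le\gamma\operatorname{cut}(S).$$

This proves the contraction. ■

**Function values.** The comparison after Theorem 7 follows from

$$\mu_1\|d\|_1^2\le d^THd\le\tfrac L2\|d\|_1^2\qquad(d\in V).$$

For the upper bound, note that the unit 1-norm ball of $V$ is the convex hull of the points $(e_a-e_b)/2$. For the lower bound, choose $s\in\{\pm1\}^n$ with $s^Td=\|d\|_1$. Then $(s^Td)^2\le(s^TMs)(d^THd)$ and $s^TMs\le1/\mu_1$.

### A.4. Proof of Theorem 8

Let $m=n-1$. We construct $f(x)=\sum_{a\le m}f_a(x_a)$, where each $f_a'$ is continuous, piecewise linear and strictly increasing, with a root in $(0,1)$. These roots are the first $m$ coordinates of $x^*$, so $\|x^*\|_1\le2m=R$.

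The exchange property holds for such an $f$. Indeed, if $x_a>y_a$ and $x_b<y_b$, then $g_a(x)-g_a(y)\ge0\ge g_b(x)-g_b(y)$. One of these inequalities is strict, because $a$ and $b$ cannot both equal $n$.

For each $a\le m$, the adversary keeps an interval $(p_a,q_a)$ and a finite, strictly increasing table of values of $f_a'$. The table has no points inside the interval. Its values are negative at points at most $p_a$ and positive at points at least $q_a$. Initially the interval is $(0,1)$, with $f_a'(0)=-1$ and $f_a'(1)=1$.

Suppose coordinate $a$ takes a value $\tau$ that is not in the table. If $\tau\in(p_a,q_a)$, the adversary replaces the interval by the longer of $(p_a,\tau)$ and $(\tau,q_a)$. In either case it then assigns $f_a'(\tau)$ a value of the required sign that keeps the table strictly increasing. This is possible because the table is finite and has no zero value.

After $k$ updates, coordinate $a$ has changed $k_a$ times, where $\sum_ak_a\le2k$, and its interval has length at least $2^{-k_a}$. Given the output $z$, choose $x_a^*$ in this interval with $|x_a^*-z_a|\ge2^{-k_a}/3$. Add the value $f_a'(x_a^*)=0$, interpolate linearly, and extend with slope 1 outside the table.

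The resulting $f$ is smooth, is strongly convex on $X$, and agrees with every answer given. By Jensen's inequality,

$$\|z-x^*\|_1\ge\frac13\sum_{a\le m}2^{-k_a}\ge\frac m3\,2^{-2k/m}=\frac R6\,4^{-k/(n-1)}.\qquad■$$

### A.5. Proof of Corollary 9(b)

Let $r=K1$ and $s=K^T1$. Both vectors are positive, since $K$ is nonnegative and nonsingular. The matrix

$$N=\operatorname{diag}(s)\,K^{-1}\operatorname{diag}(r)$$

has nonpositive off-diagonal entries, with $N1=s$ and $1^TN=r^T$. It is used only in the analysis.

Take $n+1$ variables $z$ with sum zero and no bounds, and put $x_a=z_a/s_a$ for $a\le n$. Define

$$g_a(z)=\frac{(Kx-v)_a}{r_a}\quad(a\le n),\qquad g_{n+1}(z)=0.$$

A point solves the hyperplane exactly when all entries of $g$ are equal, that is, when $Kx=v$.

The matrix

$$M=\begin{pmatrix}N&-s\\-r^T&1^Tr\end{pmatrix}$$

is a Laplacian. It is connected because vertex $n+1$ has arcs of positive weight to and from every other vertex. Let $z,z'$ be feasible, and let $d$ consist of the first $n$ entries of $z-z'$. Then $g(z)-g(z')=(N^{-1}d,\,0)$, and

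$$M\big(g(z)-g(z')\big)=(d,\,-1^Td)=z-z'.$$

Lemma 11 gives the exchange property.

Apply Theorem 7 from $z^0=0$ with target accuracy $\varepsilon\min_as_a$, which ensures $\|x-x^*\|_1\le\varepsilon$. The initial distance is at most $2\|x^*\|_1\max_as_a$. If it is already below the target, the first pass finishes and certifies this accuracy by (4). Computing $r$ and $s$ takes $O(n^2)$ operations, and each update of $g$ reads at most two columns of $K$. This gives the stated bound. ■
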